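\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Uncertainty Quantification for Tree-Structured Regression Functions using Fiducial Ensembles of Greedy Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Hannig and Lee proposed weighting the trees of an honest random forest by generalized fiducial probabilities. Their theory assumes that the forest contains a true tree, and it does not address coverage. This paper proves coverage without that assumption. The regression function is an arbitrary fixed tree, the noise is Gaussian, and the dimension $p$ grows polynomially with the sample size $n$. The relevant covariates have a positive histogram density and are independent of the others. Trees of at most logarithmic depth are finished by a greedy pass, and their leaves are estimated on held-out data. We show that the intervals for the regression function at a random new point are asymptotically valid and shrinking at all levels if and only if the best tree in the ensemble is consistent. For bounded initial depth their length is then of order $n^{-1/2}$. We next show that, for every such function, a sufficiently deep forest of polynomially many greedy trees meets this condition, even when there are no main effects. Lastly, we find the exact exponent of the required forest size for staircase sums of interactions, with uniform covariates, subsamples of at most half the data, and a fixed proportion of the variables offered at each split.
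\end{abstract}
{\bf Keywords:} CART, confidence intervals, generalized fiducial inference, {\L}ojasiewicz inequality, random forests

\section{Introduction}
Tree ensembles are often reported together with intervals for the regression function. Consider independent observations from
\begin{equation}\label{model}
Y=f(X)+\epsilon,\qquad X\in[0,1]^p,
\end{equation}
where $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. An interval for $f(X^*)$ at a new point $X^*$ has to overcome two difficulties. Greedy splitting may never find the structure of $f$. And when it does, the mean of $f$ over a leaf may still differ from $f(X^*)$ by more than a standard error.

Existing results avoid these difficulties in different ways. The intervals of \citet{MH} are centered at the expectation of the forest, and those of \citet{NGW} target leaf averages. \citet{WA} cover a Lipschitz $f$ in fixed dimension, by requiring balanced splits and a positive chance of splitting on every variable. In high dimension, \citet{SZ} prove asymptotic normality for binary covariates under conditions that make the relevant variables visible to a greedy search. \citet{Chi} prove consistency under a related condition, called sufficient impurity decrease. For equally weighted forests some such condition is needed. \citet{TKB} prove that, with binary covariates, greedy trees and forests are inconsistent in high dimension unless $f$ has a hierarchical structure. \citet{Blum} document similar failures numerically for continuous covariates.

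\citet{WHL} took a different route. They model $f$ as a tree, grow an honest random forest, and weight each tree by its generalized fiducial probability. Their intervals performed well in simulations. Their theorem states that the weights concentrate on the smallest true trees, provided that the forest contains one and has $o(\sqrt{\log n/\log\log n})$ members. It leaves open whether the intervals cover, and whether greedy growth can supply the required tree.

In this paper we answer both questions. Throughout, $f$ is a fixed tree, $p$ is polynomial in $n$, and the relevant covariates have a positive histogram density and are independent of the rest. We add a greedy finishing pass to each tree and hold out the data used for the leaf values. Under the tuning conditions of Section~\ref{sec:theory} we obtain three results.
\begin{itemize}
\item \emph{Consistency is enough for inference.} The intervals are valid and shrinking at all levels exactly when the approximation error of the best tree tends to zero, at any rate. No true tree is needed. The reason is that, in a nearly pure leaf, the bias is of smaller order than the strongest signal available to one more split.
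\item \emph{A polynomial forest is enough for every tree function.} For each $f$ there is a $\gamma$ such that $p^\gamma$ greedy trees give valid intervals for $f(X^*)$, for $\sigma$ and for a new response. No heredity or impurity decrease condition is imposed.
\item \emph{Polynomial size is necessary in general.} For uniform covariates, subsampling fraction $\rho\le1/2$ and a fixed proportion of candidate variables, at least $p^{\kappa(f)/(1-\rho)-o(1)}$ trees are needed, for an explicit integer $\kappa(f)$. This is sharp for staircase sums of interactions.
\end{itemize}
To our knowledge, this is the first coverage guarantee for an ensemble of greedy trees that applies to every fixed tree function in high dimension.

Several ingredients have earlier sources. Selecting the best of many resampled fits is the bumping method of \citet{TK}, which \citet[Section 8.9]{ESL} illustrate on XOR. That a perturbation of a product distribution exposes hidden interactions is the idea of \citet{KT}. Our uniform bound over boxes is a form of the adaptive concentration of \citet{WW}. Our lower bound compares a tree with one that cannot use the undiscovered variables, in the spirit of the coupling of \citet{TKB}.

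Section~\ref{sec:gfi} recalls the fiducial distribution on trees, and Section~\ref{sec:method} describes the procedure. Section~\ref{sec:theory} states the results, and Section~\ref{sec:ex} applies them to some test functions. Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Generalized Fiducial Inference}\label{sec:gfi}
Generalized fiducial inference inverts a data generating equation to obtain a distribution on the parameters, without a prior \citep{Hannig}. Let $T$ be a tree with $|T|$ leaves, and let $\SSE_T$ be the residual sum of squares when leaf means are fitted to $n$ observations from (\ref{model}). For candidates $T_1,\ldots,T_N$, \citet{WHL} derived the probabilities
\begin{equation}\label{weights}
r(T_b)=\frac{R(T_b)}{\sum_{b'}R(T_{b'})},\qquad
R(T)=\frac{\Gamma(\frac{n-|T|-1}{2})\,n^{-|T|/2}}{\SSE_T^{(n-|T|)/2-1}\,\pi^{(n-|T|)/2}}.
\end{equation}
Given $T$, they draw the variance as $\tilde\sigma^2=\SSE_T/\chi^2_{n-|T|}$. Under their fiducial density each leaf value is normal, with mean the leaf average and variance $\tilde\sigma^2$ divided by the leaf count. We use this scaling below.

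\section{Methodology}\label{sec:method}
There is a training sample of size $n$ and an independent held-out sample of the same size.

\subsection{Growing and Finishing the Trees}
Each tree is \emph{grown} on $m=\lfloor\rho n\rfloor$ training observations drawn without replacement. At each node, $q$ of the $p$ variables are drawn as candidates. A cut is admissible if it leaves at least $\ell$ subsample points in each child. The tree takes the admissible cut on a candidate variable with the largest gain, that is, the largest decrease in the sum of squares. Growth stops at depth $D$ and at nodes with fewer than $3\ell$ points. Cuts lie midway between consecutive observations, and ties are broken by a fixed order. This is the CART rule used in the forests of \citet{Breiman}.

The tree is then \emph{finished}. Starting from each leaf, CART is continued on the whole training sample, with all $p$ variables and no limit on depth or leaf size, as long as the best gain exceeds $(\log n)^8$. We have not tried to optimize this power.

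\subsection{Generating Fiducial Samples}
The weights (\ref{weights}) are computed on the training sample. The leaf values come from the held-out sample, so that they are honest with respect to both the splits and the weights. This and the finishing pass are our additions to the construction of \citet{WHL}. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[ht]
\caption{A fiducial draw at the point $x$}\label{alg}
\begin{algorithmic}[1]
\STATE Grow $N$ trees independently given the training sample.
\STATE Finish them, obtaining $T_1,\ldots,T_N$, and compute (\ref{weights}).
\STATE Draw $T$ from $r$, and draw $\tilde\sigma^2=\SSE_T/\chi^2_{n-|T|}$.
\STATE Let $n_L$ and $\bar Y_L$ be the held-out count and mean in the leaf $L$ containing $x$. With independent standard normal $z$ and $z'$, set
\[
\tilde f(x)=\bar Y_L+\tilde\sigma z/\sqrt{n_L},\qquad \tilde Y=\tilde f(x)+\tilde\sigma z'.
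\]
If $n_L=0$, set $\tilde f(x)=0$.
\end{algorithmic}
\end{algorithm}

Repeating Steps 3 and 4 gives the fiducial distribution. Let $X^*$ be an independent copy of $X$, and let $I_\alpha$ be the interval between the $\alpha/2$ and $1-\alpha/2$ fiducial quantiles of $\tilde f(X^*)$. Intervals for $\sigma$ are defined in the same way.

\section{Asymptotic Properties}\label{sec:theory}
Let $S=\{1,\ldots,s\}$. The quantities $s$, $f$, $\sigma>0$, $\rho\in(0,1)$ and the law of $X_S$ are fixed as $n\to\infty$. We use the following conditions.

\medskip
A1) The function $f$ depends only on $x_S$. There is a finite axis-parallel grid on $[0,1]^s$ such that $f$ is constant, and the density of $X_S$ is a positive constant, on each cell.

A2) The vector $W$ of the other covariates is independent of $X_S$. Its coordinates are uniform and may depend on one another arbitrarily. Also $n^{1/c_0}\le p\le n^{c_0}$ for a fixed $c_0\ge1$.

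A3) $D\le\frac13\log_2n$, $(\log n)^4\le\ell\le\sqrt n$, $\log N\le n^{1/3}$ and $1\le q\le p$.
\medskip

Every finite tree, and every finite sum of trees, is constant on such a grid. For a box $B$ write $\mu_B=E(Y\mid X\in B)$. The approximation error of a tree is
\[
\cE(T)=\sum_{L\text{ leaf of }T}E\big[\{f(X)-\mu_L\}^2;\,X\in L\big].
\]

\begin{theorem}\label{t1}
Assume A1--A3. Step 1 may be replaced by any method that builds trees of depth at most $D$ from the training sample. The following are equivalent.
\begin{itemize}
\item[(i)] $\min_b\cE(T_b)\to_p0$.
\item[(ii)] For every $\alpha\in(0,1)$, $\liminf P\{f(X^*)\in I_\alpha\}\ge1-\alpha$ and the length of $I_\alpha$ tends to zero in probability.
\end{itemize}
When they hold, the length of $I_\alpha$ is $O_p(2^{D/2}n^{-1/2})$, and the total variation distance between the fiducial law of $\tilde Y$ and $N(f(X^*),\sigma^2)$ is $o_p(1)$. Moreover, an interval computed from a single tree drawn from $r$ has limiting coverage exactly $1-\alpha$.
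\end{theorem}

Condition (i) allows a typical leaf to contain far more than $\sqrt n$ observations from the wrong cells of $f$. Finishing need not remove them. What we prove is that, if they are invisible to every single cut, then their contributions to the leaf mean nearly cancel.

The next result shows that greedy growth achieves (i).

\begin{theorem}\label{t2}
Assume A1--A3. There are finite constants $D_0$ and $\gamma$, depending only on the fixed quantities and $c_0$, with the following property. If $D\ge D_0$ and $N\ge p^\gamma$, then
\[
\min_b\cE(T_b)=O_p(\log n/n),
\]
all the conclusions of Theorem~\ref{t1} hold, and the interval for $\sigma$ has limiting coverage $1-\alpha$. This remains true if the finishing pass is omitted.
\end{theorem}

To determine how many trees are needed, we add one condition.

\medskip
A4) $X$ is uniform on $[0,1]^p$, $\rho\le1/2$, and $q/p\to\theta\in(0,1)$.
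\medskip

Call $F\subseteq S$ \emph{closed} if each single $X_j$ with $j\in S\setminus F$ is independent of $(f(X),X_F)$. Intersections of closed sets are closed, so every $A\subseteq S$ has a smallest closed superset $\bar A$. It contains all the variables that can be detected one at a time, starting from $A$. Define
\[
\kappa(f)=\max\Big\{k\ge0:\ P\big(\Var\{f(X)\mid X_{\bar A}\}>0\text{ for all }A\text{ with }|A|<k\big)>0\Big\}.
\]
With $\chi_j=\sgn(x_j-1/2)$, call $f$ a \emph{staircase} if
\begin{equation}\label{stair}
f=\beta_0+\sum_{k=1}^K\beta_k\prod_{j\in e_k}\chi_j,\qquad \beta_1,\ldots,\beta_K\ne0,\qquad \bigcup_ke_k=S,
\end{equation}
where each $e_k$ contains at least one variable outside $e_1\cup\cdots\cup e_{k-1}$.

\begin{theorem}\label{t3}
Assume A1--A4 and fix $\delta>0$.
\begin{itemize}
\item[(a)] If $N\le p^{\kappa(f)/(1-\rho)-\delta}$, there is $c>0$ such that $P\{\min_b\cE(T_b)\ge c\}\to1$. Hence statement (ii) of Theorem~\ref{t1} fails. The coverage of the interval for $\sigma$ tends to zero.
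\item[(b)] If $f$ is a staircase, then $\kappa(f)=s-K$. If also $D\ge2s$ and $N\ge p^{\kappa(f)/(1-\rho)+\delta}$, then (i), (ii) and the other conclusions of Theorem~\ref{t1} hold.
\end{itemize}
\end{theorem}

A variable without marginal signal wins a split with probability about $1/p$. The factor $1/(1-\rho)$ arises because all trees are subsampled from one data set, in which that variable does not stand out.

\section{Examples}\label{sec:ex}
The AND and XOR test functions of \citet{WHL} satisfy A1, so Theorems~\ref{t1} and~\ref{t2} apply to both. If the thresholds of their XOR function are moved from $0.6$ to $0.5$, it becomes $3-\frac52\chi_1\chi_2-\frac12\chi_3\chi_4$ and has no main effects. Then $\kappa(f)=2$, and with $\rho=1/4$ the critical forest size is $p^{8/3+o(1)}$.

For the parity $\chi_1\cdots\chi_s$, a true tree has at least $2^s$ leaves, yet the critical exponent is only $(s-1)/(1-\rho)$. The trees constructed in the proof first remove a thin slab along each of $s-1$ variables. This unbalances those variables in the rest of the cube, where greedy splitting then succeeds. The slabs are left unresolved, and Theorem~\ref{t1} shows that this does no harm.

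In general, $s-K$ is the sum over the terms of (\ref{stair}) of the number of new variables minus one. The forest size is thus governed by the sum of these leaps, whereas the leap complexity that \citet{Abbe} introduced for neural networks involves only the largest.

\section{Conclusion}\label{sec:con}
Under A1--A3, the true tree assumed by \citet{WHL} can be replaced by the necessary condition that the best tree be consistent, and polynomially many greedy trees meet this condition. The results have limits. They hold for each fixed $f$, not uniformly, and coverage is averaged over $X^*$. The exponent in Theorem~\ref{t2} may be large. Smooth regression functions, and dependence between $X_S$ and $W$, are not covered.

\appendix
\section{Technical Details}
\subsection{Notation and Concentration}
Let $P$ be the law of $(X,Y)$, with inner product $\langle\cdot,\cdot\rangle$, and let $V_B=\Var(Y\mid X\in B)\ge\sigma^2$. Constants $c,C$ may change from line to line. A cut $(j,t)$ divides a box $B$ into $B^-$ and $B^+$. With $u=P(B^-)/P(B)$, put
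\[
\psi_{B,j,t}=\frac{1_{B^-}-u1_B}{\sqrt{P(B)u(1-u)}},\qquad
G(B,j,t)=\langle f,\psi_{B,j,t}\rangle=\sqrt{P(B)u(1-u)}\,(\mu_{B^-}-\mu_{B^+}).
\]
Let $\hat G$ be the last expression under the empirical law. Either quantity is zero if a child has no mass. The gain of a cut is $\hat G^2$ times the sample size.

We have $G=0$ for $j\notin S$. For $j\in S$, the grid divides the $j$th side of $B$ into \emph{pieces}, and $G=0$ if there is only one. On a piece, $u$ is affine in $t$ with some range $[u_1,u_2]$, and $G\sqrt{u(1-u)}$ is affine in $u$. Let $G^*=\sup_t|G(B,j,t)|$. The second derivative of $\sqrt{u(1-u)}$ is at most $-2$. So $(G^*-|G|)\sqrt{u(1-u)}-G^*(u-u_1)(u_2-u)$ is concave on the piece, and it is nonnegative at both ends. Therefore
\begin{equation}\label{cusp}
|G(B,j,t)|\le G^*\{1-(u-u_1)(u_2-u)\}.
\end{equation}
In particular, a positive maximum is attained only at grid points.

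\begin{lemma}\label{conc}
Fix $M$ and let $1\le k\le\log n$. Let $\hat Q$ be the empirical law of a sample of size $m$ or $n$ from a law $Q\le2P$. With probability $1-O(n^{-M})$, $\max|Y_i|\le\log n$ and
\begin{equation}\label{unif}
|(\hat Q-Q)\{g(Y)1_B\}|\le C\Big\{\sqrt{P(B)k\log n/n}+k\log n/n\Big\}
\end{equation}
for $g(y)=1,y,y^2$ and all boxes restricting at most $k$ coordinates. If $Q=P$, then on this event
\begin{equation}\label{gain}
|\hat G-G|\le C(\log n)^2/\sqrt n
\end{equation}
for all cuts whose children are such boxes. Moreover, the left side of (\ref{unif}) is $o_p(\sqrt{t\log n/n})$, uniformly over $c\ell/n\le t\le1$ and over boxes that restrict only coordinates in $S$ and lie in a slab $\{x_j\le t\}$ or $\{x_j\ge1-t\}$.
\end{lemma}

\begin{proof}
Since $E\{|g(Y)|^i1_B\}\le C^ii!\,P(B)$, Bernstein's inequality applies to the positive and negative parts of $g(Y)1_B$. There are $e^{O(k\log n)}$ boxes with faces on a lattice of mesh $n^{-2}$. A union bound over them, with inner and outer approximation, gives (\ref{unif}).

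Let $w$ be the probability of the smaller child. If $w\ge C'(\log n)^2/n$ with $C'$ large, the relative errors of the child probabilities and the errors of the child means are $O(\log n/\sqrt{nw})$. The square root in $G$ is at most $\sqrt w$, so (\ref{gain}) holds. Otherwise $|G|$ and $|\hat G|$ are each bounded by the right side of (\ref{gain}).

For the last claim, round $t$ up to a power of two. Use mesh $t/\log n$ in coordinate $j$ and $1/\log n$ in the others. This gives $(\log n)^{O(1)}$ boxes, on which the deviation is uniformly $O_p(\sqrt{t\log\log n/n})$. Any other box differs from one of them by at most $2s$ boxes of probability $O(t/\log n)$. Apply (\ref{unif}) with $k=s$ to these.
\end{proof}

For independent uniform variables $U_i$ and fixed weights $w_i$, define
\[
Z_w(t)=\sum_iw_i(1\{U_i\le t\}-t)\big/\sqrt{t(1-t)}.
\]

\begin{lemma}\label{bridge}
Suppose $\max|w_i|\le C\log n$, $\sum w_i^2\le v$, $t_0\ge1/n$ and $vt_0\ge c(\log n)^4$. For fixed $b>0$, uniformly in the weights,
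\[
P\Big\{\sup_{t_0\le t\le1-t_0}Z_w(t)^2\ge2bv\log p\Big\}\le p^{-b+o(1)}.
\]
\end{lemma}

\begin{proof}
By symmetry take $t\le1/2$, and put $x=t/(1-t)$. The process $\sqrt x\,Z_w(t)$ is a martingale in $t$. It is a sum of independent terms bounded by $C\log n$, with variance at most $vx$. Divide the range into $O(\log^2n)$ blocks on which $x$ varies by a factor at most $1+1/\log n$. On each block, the maximal form of Bernstein's inequality gives $p^{-b+o(1)}$, because $(\log n)^2\log p=o(vt_0)$.
\end{proof}

We apply this with $U_i=X_{ij}$, where $X_j$ is uniform given $X\in B$. Let $\bar Y$ be the subsample mean in $B$. The \emph{node weights} are $w_i=Y_i-\bar Y$ for subsample points in $B$, and zero otherwise. Suppose that $dQ/dP\to1$ uniformly. On the event (\ref{unif}), admissible cuts satisfy
\begin{equation}\label{link}
m\hat G^2\sim\frac{Z_w(t)^2}{mP(B)},\qquad \sum w_i^2\sim mP(B)V_B,\qquad mP(B)\min(t,1-t)\ge\ell/2.
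\end{equation}

\subsection{Proof of Theorem~\ref{t1}}
The first lemma is the source of the cancellation.

\begin{lemma}\label{loj}
There are $c,C,\omega>0$ such that, for every box $B$ of positive probability and every value $y$ of $f$ with $|\mu_B-y|\le c$,
\[
|\mu_B-y|\le C\Big\{\sup_{j,t}|G(B,j,t)|\big/\sqrt{P(B)}\Big\}^{1+\omega}.
\]
\end{lemma}

\begin{proof}
Denote the quantity in braces by $\Delta$. Let $z_{ji}^2$ be the fraction of the length of the $j$th side of $B$ that lies in the $i$th grid interval. Then $z$ belongs to a product of unit spheres. Let $f_{\mathbf i}$ and $\varpi_{\mathbf i}$ be the values of $f$ and of the density on the grid cell $\mathbf i$. By A2,
\[
\mu_B=\mu(z)=\frac{\sum_{\mathbf i}f_{\mathbf i}\varpi_{\mathbf i}\prod_jz_{ji_j}^2}{\sum_{\mathbf i}\varpi_{\mathbf i}\prod_jz_{ji_j}^2}.
\]
This function is real analytic near the product of spheres.

Let $w$ be the conditional probability of piece $i$ of side $j$, and let $\mu'$ be the mean of $f$ on that part of $B$. Then $w\asymp z_{ji}^2$. The derivative of $\mu$ in $z_{ji}$ vanishes if $z_{ji}=0$, and otherwise
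\[
|\partial\mu/\partial z_{ji}|=2w|\mu'-\mu_B|/|z_{ji}|\le C\sqrt w\,|\mu'-\mu_B|.
\]
If the piece is the whole side, $\mu'=\mu_B$. If it is an end piece, the cut that separates it gives $\sqrt w|\mu'-\mu_B|\le\Delta$. Otherwise it is a full grid interval, so $w\ge c$, and the cuts at its two ends give $w|\mu'-\mu_B|\le\Delta$. Thus $\|\nabla\mu(z)\|\le C\Delta$.

The gradient inequality of \citet{Loj} states that a function $\mu$ that is real analytic at $z_0$ satisfies $|\mu(z)-\mu(z_0)|^\vartheta\le C\|\nabla\mu(z)\|$ near $z_0$, for some $\vartheta\in(0,1)$. Cover the compact set $\{\mu=y\}$ in the product of spheres by finitely many such neighborhoods. For small $c$ they also cover $\{|\mu-y|\le c\}$. Take the largest $\vartheta$ over these neighborhoods and the finitely many $y$, and set $1+\omega=1/\vartheta$.
\end{proof}

\begin{lemma}\label{finish}
Fix a small $\eta>0$. With probability tending to one, the following hold for every initial tree of depth at most $D$.
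\begin{itemize}
\item[(a)] Every finishing cut has $G\ne0$, and the finished tree has at most $n^{2/5}$ leaves.
\item[(b)] Every finished leaf has $\sup_{j,t}|G|\le2(\log n)^4/\sqrt n$.
\item[(c)] The finished leaves with $P(L)<\eta^22^{-D-1}$ have total probability at most $C\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Use (\ref{gain}) with $k=D+s+1$. By induction, each accepted cut has $|G|\ge(\log n)^4/(2\sqrt n)$ and so uses a variable in $S$. It also has $|G|\ge(1-\eta_n)G^*$, where $\eta_n=C/(\log n)^2$. Part (b) follows from the stopping rule.

Follow a path through the finishing cuts, and suppose that it moves to the right child. Either a grid plane disappears from the interior of the box, or the cut lies inside the first piece. On that piece $|G|$ is proportional to $\sqrt{u/(1-u)}$, so at most a fraction $2\eta_n$ of the piece survives. The piece had length at least $1/n$, since $G^2\le CP(B^-)$. Moves to the left are symmetric. Hence a path has $O(\log n/\log\log n)$ finishing cuts. There are at most $2^Dn^{o(1)}$ leaves, which proves (a).

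Let $B$ be the initial leaf of $x$, and let $B_0$ be its intersection with the grid cell of $x$. Outside a set of probability $C\eta$, we have $P(B)\ge\eta2^{-D}$ and $P(B_0)\ge\eta P(B)$, and $x$ is at relative distance at least $\eta$ from the faces of $B_0$ in the coordinates of $S$. As long as half of $B_0$ remains in the node, a cut through the remainder lies in a piece with $u_2-u_1\ge\eta/2$. By (\ref{cusp}), it is within relative distance $8\eta_n/\eta^2$ of an end of that piece. These distances sum to $o(1)$ along the path. By induction, $x$ always stays with the larger part, and its final leaf contains at least half of $B_0$. This proves (c).
\end{proof}

\begin{lemma}\label{select}
With probability tending to one, all the trees satisfy
\begin{equation}\label{sse}
cn\cE(T)-n^{0.45}\le\SSE_T-\|\epsilon\|^2\le Cn\cE(T)+n^{0.45},
\end{equation}
and $r$ gives mass $1-o(1)$ to those with $\cE(T)\le C\{\min_b\cE(T_b)+n^{-0.55}\}$.
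\end{lemma}

\begin{proof}
Let $H_T$ be the projection onto the leaf indicators in the sample, and let $\Delta_T=\|(I-H_T)f\|^2$. Then
\[
\SSE_T-\|\epsilon\|^2=\Delta_T+2\epsilon^\top(I-H_T)f-\|H_T\epsilon\|^2.
\]
Given the covariates, trees with at most $n^{2/5}$ leaves induce $\exp\{O(n^{2/5}\log n)\}$ partitions of the sample. By Gaussian tail bounds, the last two terms are uniformly at most $\Delta_T/2+Cn^{2/5}\log n$ in absolute value.

Since $f$ has finitely many values, $\min_y\int_L(f-y)^2d\nu\asymp\min_y\nu(L\cap\{f\ne y\})$ for every measure $\nu$. The last set is a union of boundedly many boxes. So by (\ref{unif}), each of $\Delta_T$ and $n\cE(T)$ is at most a constant times the other, plus $Cn^{2/5}(\log n)^2$. This gives (\ref{sse}).

In particular $\SSE_T\asymp n$, and $\log R(T)=c_n-\frac n2\log\SSE_T+O(n^{2/5}\log n)$ with $c_n$ free of $T$. For large $C$, a tree violating the stated bound has at most $\exp(-n^{0.45})$ times the weight of the best tree. The claim follows from $\log N\le n^{1/3}$.
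\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Probabilities here include the fiducial draw. Let $L$ be the leaf of $X^*$ in the drawn tree $T$. Lemma~\ref{finish}(c) gives $1/P(L)=O_p(2^D)$. The held-out sample is independent of $L$, so $n_L/\{nP(L)\}\to_p1$ and $\tilde f(X^*)-\mu_L\to_p0$.

If (ii) holds, letting $\alpha\downarrow0$ shows that $\tilde f(X^*)-f(X^*)\to_p0$. Hence $E\cE(T)=E\{\mu_L-f(X^*)\}^2\to0$, which gives (i).

Now assume (i). By Lemma~\ref{select}, $\cE(T)\to_p0$ and $\tilde\sigma\to_p\sigma$. So $\mu_L-f(X^*)$ and $\Var\{f(X)\mid X\in L\}$ are $o_p(1)$. Lemmas~\ref{loj} and~\ref{finish}(b) give
\begin{equation}\label{bias}
\sqrt{n_L}\,|\mu_L-f(X^*)|=O_p\big[(\log n)^{4+4\omega}\{nP(L)\}^{-\omega/2}\big]=o_p(1).
\end{equation}
The held-out average of $f$ in $L$ is $\mu_L+o_p(n_L^{-1/2})$. Therefore
\[
\sqrt{n_L}\{\bar Y_L-f(X^*)\}/\tilde\sigma=v_T^\top e+o_p(1).
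\]
Here $e$ is the held-out noise divided by $\sigma$, and $v_T$ is the indicator vector of $L$ scaled to unit length (any unit vector if $n_L=0$). The weights and the vectors $v_{T_b}$ are independent of $e$. This proves exact coverage for a single tree. It also gives $\tilde f(X^*)-f(X^*)=O_p(2^{D/2}n^{-1/2})$. The claims about length and prediction follow by Markov's inequality.

The fiducial distribution function at $f(X^*)$ is $\Psi(e)+o_p(1)$, where $\Psi(e)=\sum_br(T_b)\Phi(-v_{T_b}^\top e)$. The function $\varphi\circ\Phi^{-1}$ is concave, so
\[
\|\nabla\Psi\|\le\sum_br(T_b)\varphi(v_{T_b}^\top e)\le\varphi\{\Phi^{-1}(\Psi)\}.
\]
Thus $\Phi^{-1}(\Psi)$ is a $1$-Lipschitz function of $e$. It is odd, so its median is zero. By the Gaussian isoperimetric inequality \citep{Borell}, such a function exceeds $z>0$ in absolute value with probability at most $2\Phi(-z)$. This proves the coverage in (ii).
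\end{proof}

\subsection{Proof of Theorem~\ref{t2}}
We show that a polynomial fraction of the subsamples behave like samples from a slightly tilted law. We then choose a tilt under which CART follows a prescribed tree.

Let $a=\sqrt{2\log p/m}$. A \emph{tilt} is a function $\tau(x_S,y)$ with $E\tau=0$ and $|\tau|\le C(1+|y|)$. Let $\tau_n$ be $\tau1\{|y|\le\log n\}$ minus its mean, and set $dQ=(1+a\tau_n)\,dP$. The truncation changes the moments used below by less than any power of $1/n$.

\begin{lemma}\label{transfer}
Let $\mathcal A_n$ be a set of unordered samples of size $m$ with $Q^m(\mathcal A_n)\to1$, and let $\delta>0$. With probability tending to one, at least a fraction $p^{-E\tau^2/(1-\rho)-\delta}$ of the size $m$ subsets of the training sample belong to $\mathcal A_n$.
\end{lemma}

\begin{proof}
Fix $\rho'\in(\rho,1)$. Mark the observations independently. If at least $m$ are marked, choose $m$ of them uniformly, and declare success if they form a member of $\mathcal A_n$. Let $\pi_0$ be the probability of success given the data when the marking probability is $\rho'$. By symmetry, the fraction in question is at least $\pi_0$.

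Let $\pi_1$ be the same probability when observation $i$ is marked with probability $\rho'\{1+a\tau_n(X_i,Y_i)\}$. Unconditionally, the marks are then independent Bernoulli$(\rho')$, and the marked observations are independent with law $Q$. Hence $\pi_1\to_p1$. Given the data, the Kullback--Leibler divergence of the second scheme from the first is
\[
\mathrm{KL}=\{1+o(1)\}\frac{\rho'a^2}{2(1-\rho')}\sum_i\tau_n(X_i,Y_i)^2=\Big\{\frac{\rho'E\tau^2}{\rho(1-\rho')}+o_p(1)\Big\}\log p.
\]
The data processing inequality gives $\pi_1\log(1/\pi_0)\le\mathrm{KL}+\log2$. Take $\rho'$ close to $\rho$.
\end{proof}

A \emph{plan} is a fixed finite tree. Each internal node $v$ has a box $B_v$, a cut $(j_v,t_v)$, and a set $J_v$ with $j_v\in J_v\subseteq S$. The node must be of one of two kinds:
\begin{itemize}
\item \emph{informed}: its cut maximizes $|G(B_v,j,t)|$ over $j\in J_v$ and $t$, and the maximum is positive;
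\item \emph{blind}: $G(B_v,j,t)=0$ for all $j\in J_v$ and all $t$.
\end{itemize}
We require the blind cut points to be algebraically independent over the field generated by the grid points and the values of $f$ and of the density. Such points can be chosen successively in any open intervals.

A plan is \emph{stable}: if the blind cut points move slightly, every node keeps its kind. Indeed, by (\ref{cusp}) only cuts at grid points need to be compared. Their values of $G^2$ are locally rational functions of the blind points, with coefficients in that field. So equalities among them, or with zero, are identities, and strict inequalities persist by continuity.

\begin{lemma}\label{plan}
There is a plan with $J_v=S$ for all $v$ such that $f$ is constant on each leaf.
\end{lemma}

\begin{proof}
Suppose that $f$ is not constant on $B$. Let $d(B)$ be the least size of a set $e\subseteq S$ for which $E\{f(X)\mid X_e,X\in B\}$ is not constant. We give a cut after which each child has either fewer interior grid planes, or the same planes and a smaller $d$. The recursion therefore ends.

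If $d(B)=1$, take an informed cut. It lies on a grid plane. If $d(B)\ge2$, the node is blind. If some side has two interior grid points, cut between them.

Otherwise take a minimizing $e$ and $j\in e$. By minimality, side $j$ has exactly one interior grid point $t_0$. Cut to its left. The left child loses that plane. Define a signed measure by
\[
\nu^-(\cdot)=E\big\{f(X)-\mu_B;\ X\in B,\ X_j\le t_0,\ X_{e\setminus\{j\}}\in\cdot\,\big\},
\]
and define $\nu^+$ with $X_j>t_0$. The choice of $e$ gives $\nu^-+\nu^+=0$ and $\nu^-\ne0$. Also $\nu^-$ has total mass zero, because $d(B)\ge2$. On the right child the sum becomes $\lambda\nu^-+\nu^+=(\lambda-1)\nu^-$ for some $\lambda\in(0,1)$. This is nonzero and has total mass zero, so the conditional mean given $X_{e\setminus\{j\}}$ is not constant there. Thus $d$ has decreased.
\end{proof}

Given a plan and a tilt, let $H_v(j,t)$ be the derivative at $a=0$ of $G(B_v,j,t)$, with the probabilities and means computed under $(1+a\tau)P$. All maxima below are over $j\in J_v$ and $t$.

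\begin{lemma}\label{steer}
There is a constant $C_0$, not depending on $\tau$, for which the following holds. Suppose that
\begin{itemize}
\item[(S1)] at each informed node, $\sgn(G)H_v$ is larger at $(j_v,t_v)$ than at any other maximizer of $|G|$;
\item[(S2)] at each blind node, $|H_v|$ is uniquely maximized at $(j_v,t_v)$. The maximum exceeds $V_{B_v}^{1/2}$, and it also exceeds $C_0$ if a variable of $J_v$ is cut above $v$.
\end{itemize}
Let $D$ be at least the depth of the plan. Then, with probability tending to one, a sample of size $m$ from $Q$ has this property. Whenever the candidates at each node $v$ include $j_v$ and no variable of $S\setminus J_v$, CART cuts on $j_v$ at every $v$. The cut is at $t_v+o(1)$ at blind nodes, and at $t_v+O(\log n/n)$ at informed nodes.
\end{lemma}

\begin{proof}
First grow the tree with candidate sets exactly $J_v$, and argue by induction from the root. Let $\hat B$ be the resulting box at $v$. Let $B'$ be obtained by moving its informed faces to their planned positions. Then $P(\hat B\triangle B')=O(\log n/n)$, and stability applies to $B'$.

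Fix a small $\xi>0$. Call a cut central if it is at distance at least $\xi$ from the ends of the side of $B_v$. For central cuts, $\hat G$ is a smooth function of four averages, those of $1_{\hat B^\pm}$ and $Y1_{\hat B^\pm}$. Note that $a\asymp\sqrt{\log n/n}$. The last claim of Lemma~\ref{conc}, for a slab of width one, and a Taylor expansion give uniformly
\begin{equation}\label{central}
\hat G(\hat B,j,t)=G(B',j,t)+aH_v(j,t)+o_p(a).
\end{equation}

For any other admissible cut, the smaller child has probability $w$ with $c\ell/n\le w\le C\xi$. Compare the sample mean of each child with the $P$-mean of the corresponding child of $B'$. The tilt contributes $O(a)$. Sampling contributes $O(a/\sqrt w)$ by (\ref{unif}) with $k=s$, with a constant free of $\tau$. The faces contribute $O\{\log n/(nw)\}=o(a/\sqrt w)$. Hence
\[
|\hat G|\le2|G(B',j,t)|+(C_\tau\sqrt\xi+C_0)a,\qquad |G(B',j,t)|\le C\sqrt\xi.
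\]
If $j$ is not cut above $v$, the smaller child lies in a boundary slab of width $O(w)$, and Lemma~\ref{conc} replaces $C_0$ by $o_p(1)$. So for small $\xi$ these cuts lose to $(j_v,t_v)$ at both kinds of node.

At a blind node $G(B',j,t)=0$, and the claim follows from (\ref{central}) and (S2).

At an informed node, the chosen cut approaches the finite set of maximizers of $|G(B_v,j,t)|$. Since $(j_v,t_v)$ still maximizes $|G(B',j,t)|$, (\ref{central}) and (S1) show that the cut is $(j_v,\hat t)$ with $\zeta=|\hat t-t_v|\to_p0$. By (\ref{cusp}), moving from $t_v$ to $\hat t$ lowers $|G(B',j_v,\cdot)|$ by at least $c\zeta$. The four averages differ from their $P$-values on $B'$ by $O(a)$. Apply (\ref{unif}), with $k=s$, to the part of $\hat B$ between the two cuts. It shows that these differences change by $O(a\zeta+\sqrt{\zeta\log n/n}+\log n/n)$. By smoothness, so does $\hat G-G$. Optimality of $\hat t$ therefore gives
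\[
c\zeta\le C\big(a\zeta+\sqrt{\zeta\log n/n}+\log n/n\big),
\]
so $\zeta=O(\log n/n)$. This completes the induction.

These boxes depend only on the values of $(X_S,Y)$, which are independent of $W$ under $Q$. By Lemma~\ref{bridge}, (\ref{link}) and a union bound, all admissible cuts on $W$ have $|\hat G|\le\{1+o_p(1)\}aV_{B_v}^{1/2}$. They lose as well. So every allowed choice of candidates gives the same cuts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Take the plan of Lemma~\ref{plan}. Let $D_0$ be its depth and $k_0$ its number of cuts. Write $\psi_v=\psi_{B_v,j_v,t_v}$. Let $\varsigma_v$ be the sign of $G$ at the planned cut, with $\varsigma_v=1$ at blind nodes. Put
\[
h=\sum_v\lambda_v\varsigma_v\psi_v,\qquad\tau=h(X)\epsilon/\sigma^2.
\]
This tilt preserves the law of $X$ and changes $f$ to $f+ah$. So $H_v(j,t)=\langle h,\psi_{B_v,j,t}\rangle$, and only $v$ and its descendants contribute.

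Let $\zeta=|t-t_v|$ if $j=j_v$, and $\zeta=1$ otherwise. Since the density is bounded above and below, $|\langle\psi_v,\psi_{B_v,j,t}\rangle|\le1-c\zeta$. The descendants contribute a bounded function with mean zero on each child of $v$, and hence at most $C'\zeta$ to $|H_v|$. Here $C'$ depends on their coefficients but not on $\lambda_v$. Working upward from the leaves, choose $\lambda_v>\max(C'/c,C_0,V_{B_v}^{1/2})$. Then $H_v(j_v,t_v)=\varsigma_v\lambda_v$, and $|H_v|<\lambda_v$ at all other cuts. So (S1) and (S2) hold.

The candidate sets are suitable with probability at least $p^{-k_0}$. By Lemmas~\ref{transfer} and~\ref{steer}, with probability tending to one, each tree follows the plan with conditional probability at least $p^{1-\gamma}$, where $\gamma=k_0+E\tau^2/(1-\rho)+2$. The trees are conditionally independent, so one of the first $\lceil p^\gamma\rceil$ does so with probability tending to one. Each of its planned leaves differs by probability $O(\log n/n)$ from a box on which $f$ is constant. Further cuts cannot increase $\cE$, so $\cE(T)=O(\log n/n)$. Theorem~\ref{t1} now applies.

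By Lemma~\ref{select}, the drawn tree has $\cE(T)=O_p(n^{-0.55})$ and $\SSE_T=\|\epsilon\|^2+o_p(\sqrt n)$. Also $|T|=o(\sqrt n)$. So the fiducial probability of $\{\tilde\sigma>\sigma\}$ equals the $\chi^2_n$ distribution function at $\|\epsilon\|^2/\sigma^2$, up to $o_p(1)$. That variable is uniform, which proves the claim for $\sigma$.

Without finishing, Lemma~\ref{select} is unchanged and $1/P(L)=O_p(2^D)$ is immediate. Since $f$ has finitely many values, the mean of $|\mu_L-f(X^*)|$ given $T$ is at most $C\cE(T)=o_p(n^{-1/2})$. This replaces (\ref{bias}).
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}
\begin{proof}[Proof of (a)]
Write $\kappa=\kappa(f)$, which we may take to be positive. Choose $v_0>0$ and a set $\Lambda$, depending only on $x_S$ and with $P(\Lambda)>0$, on which $\Var\{f(X)\mid X_{\bar A}\}\ge v_0$ for all $|A|<\kappa$. Fix a small $\eta>0$. The constants $C$ below do not depend on $\eta$.

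\medskip\noindent{\bf Step 1: guesses.}
Attach to the root the closed set $F=\bar\emptyset$. A cut on $j\in S\setminus F$ is a \emph{guess}, and its children receive the closure of $F\cup\{j\}$. After other cuts they inherit $F$. A box restricts only coordinates of $X_F$ and $W$. So a guess has $G=0$, and by Lemma~\ref{finish}(a) finishing makes none.

A leaf with fewer than $\kappa$ guesses above it contributes at least $v_0P(L\cap\Lambda)$ to $\cE$. Call a tree \emph{successful} if such leaves cover less than a fraction $\eta/2$ of $\Lambda$. It suffices to show that, with probability tending to one, no grown tree is successful. The claim for $\sigma$ then follows from (\ref{sse}).

\medskip\noindent{\bf Step 2: every cut must beat the noise.}
We claim that, for any fixed $M$ and with probability $1-O(n^{-M})$, every cut made in growing a given tree has
\begin{equation}\label{beat}
m\hat G^2\ge2(1-\eta)V_B\log p.
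\end{equation}
A possible node is specified by its address and by the variables and observations that define the cuts above it. There are $\exp\{O(\log^2n)\}$ specifications. Fix one. Condition on its variables, on $X_S$, on the responses and on the candidate sets. By Lemma~\ref{conc}, we need only consider nodes with $k\ge3\ell$ points, sample variance $\hat V\ge\sigma^2/2$ and $\max|Y_i|\le\log n$.

At least $q/2$ candidates remain independent and uniform. For each of them, the cut at $1/2$ has gain at least $(\sum w_i\varsigma_i)^2/k$, where the $\varsigma_i$ are independent random signs. It is inadmissible with probability at most $e^{-c\ell}$. Kolmogorov's lower bound \citep[Lemma 8.1]{LT} states that
\[
P\Big(\sum w_i\varsigma_i>x\Big)\ge\exp\big[-\{1+o(1)\}x^2/(2v)\big],\qquad v=\sum w_i^2,
\]
if $x^2/v\to\infty$ and $x\max|w_i|/v\to0$. So each candidate offers an admissible gain above $2(1-\eta/2)\hat V\log p$ with probability at least $p^{-1+\eta/4}$. All of them fail with probability at most $\exp(-cp^{\eta/4})$. A union bound and (\ref{unif}) prove (\ref{beat}).

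\medskip\noindent{\bf Step 3: two test points.}
Call a node \emph{heavy} if it contains at least a fraction $1-\eta$ of $\Lambda$. Draw independent uniform points $X'$ and $X''$. Let $\mathcal S$ be the event that both of their paths have at least $\kappa$ guesses, and that all the nodes they share are heavy.

Given a successful tree, $\mathcal S$ has probability at least $\eta P(\Lambda)^2/4$. To see this, let $\Lambda'$ be the part of $\Lambda$ with at least $\kappa$ guesses. Take $X'\in\Lambda'$, and take $X''\in\Lambda'$ outside the first node on the path of $X'$ that is not heavy, if there is one.

A heavy box $B$ has $P(B)\ge P(\Lambda)/2$, and its restrictions on $W$ have probability at least $1-\eta$. Drop those restrictions and round the other faces outward to a lattice of mesh $1/\lceil1/\eta\rceil$. This gives a box $B^\circ\supseteq B$ from a fixed finite family, with $P(B^\circ\setminus B)\le C\eta$.

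Let $\Omega$ be the event that $|Z_w(t)|\le\eta\sqrt{n\log p}$ whenever $\min(t,1-t)\ge\ell/(2n)$, for the following sums over the whole training sample. The weights are $1_{B^\circ}(X_i)$ or $Y_i1_{B^\circ}(X_i)$, with $B^\circ$ in that family. The variables are $U_i=X_{ij}$, with $j\in S$ outside a closed set containing the coordinates that $B^\circ$ restricts. Lemma~\ref{bridge} gives $P(\Omega)\to1$. The event $\Omega$ is common to all the trees.

\medskip\noindent{\bf Step 4: the cost of the guesses.}
Condition on the test points, the subsample indices and the candidate sets. Fix the depths and variables of the first $\kappa$ guesses on each path, and the number $k$ of them that are shared. If $k<\kappa$, fix also the depth at which the paths part. There are $p^{o(1)}$ such patterns.

For a given pattern, grow an auxiliary tree along the two paths. At a designated node allow only the prescribed variable. At other nodes delete the candidates in $S\setminus F$. Abandon the construction if it cannot follow the pattern. When the real tree has this pattern, the two trees agree through the designated nodes.

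Reveal all the responses, all of $W$, and the coordinates in $\bar\emptyset$. After a shared guess, reveal the coordinates of the new closed set for all $n$ observations. After the paths part, treat one side and then the other, and reveal new coordinates only for the observations on that side. At each designated node the box and the node weights are then known. By the definition of a closed set, the values $X_{ij}$ of the prescribed variable are conditionally independent and uniform. This holds for the observations in the box, and at a shared node it holds for all $n$ observations.

Work on the events (\ref{unif}), for both the sample and the subsample, and (\ref{beat}). By (\ref{link}), a guess requires
\begin{equation}\label{need}
\sup_tZ_w(t)^2\ge2(1-2\eta)mP(B)V_B\log p,
\end{equation}
with $t$ in the range given there. The conditions on the weights in Lemma~\ref{bridge} depend only on revealed quantities. So the conditional probability that they hold together with (\ref{need}) is at most $p^{-1+C\eta}$.

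At a shared heavy node we can do better on $\Omega$. Put $w_i^\circ=\rho(Y_i-\bar Y)1_{B^\circ}(X_i)$ for all $i\le n$. These weights are also revealed, and $|Z_{w^\circ}|\le C\eta\sqrt{n\log p}$ on $\Omega$. So (\ref{need}) holds for $w-w^\circ$, with $C\eta$ in place of $2\eta$. A subsample indicator $I_i$ satisfies $(I_i-\rho)^2=(1-2\rho)I_i+\rho^2$. Hence (\ref{unif}) gives
\[
\sum_i(w_i-w_i^\circ)^2\le(1-\rho+C\eta)\,mP(B)V_B.
\]
By Lemma~\ref{bridge}, the event for $w-w^\circ$ has conditional probability at most $p^{-1/(1-\rho)+C\eta}$.

Multiply these bounds in the order of revelation. Since $\rho\le1/2$, we have $k/(1-\rho)+2(\kappa-k)\ge\kappa/(1-\rho)$. Summing over patterns and taking $M$ large gives
\[
P(\mathcal S\cap\Omega)\le p^{-\kappa/(1-\rho)+C\eta+o(1)}.
\]
By Step 3, the same bound holds for the probability that $\Omega$ occurs and a given tree is successful. Choose $\eta$ with $C\eta<\delta$ and sum over the $N$ trees.
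\end{proof}

\begin{proof}[Proof of (b)]
Choose $j_k\in e_k$ outside the earlier sets, and let $A=S\setminus\{j_1,\ldots,j_K\}$. Given $X_A$, the $K$ products in (\ref{stair}) are independent random signs. So $X_A$ is independent of $Y$.

We first compute $\kappa(f)$. Suppose that $j_k$ is the first of these variables outside $\bar A$. Closedness would give $\beta_k=E(f\prod_{j\in e_k}\chi_j)=0$, a contradiction. So $\bar A=S$ and $\kappa(f)\le s-K$.

Conversely, let $|A'|<s-K$. Consider the reflections $x_j\mapsto1-x_j$ of sets of coordinates that avoid $A'$ and preserve all $K$ products. They solve fewer than $s$ linear equations modulo two, so one of them is nontrivial. The coordinates fixed by all of them form a proper subset $F\supseteq A'$ of $S$. For $j\in S\setminus F$, some reflection changes $\chi_j$ and preserves $(f,X_F)$. Also $|X_j-1/2|$ is independent of $(\chi_j,f,X_F)$. So $F$ is closed, and the closure of $A'$ is not $S$. Where $f$ attains its maximum, changing any single sign lowers it. The conditional variance is therefore positive there for all such $A'$, and $\kappa(f)=s-K$.

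We now build a plan with $J_v=\{j_v\}$, for the grid with the single point $1/2$ in each coordinate. Fix $\xi\in(0,1/2)$. Cut the variables of $A$ in turn at points of $(0,\xi)$, each time continuing only in the right child. These $s-K$ nodes are blind. In the remaining box, the means $\bar\chi_j$ of $\chi_j$, for $j\in A$, are nonzero and algebraically independent.

Next cut $j_1,\ldots,j_K$ at $1/2$, in this order, on every branch of that box. At $j_k$ the child means differ by $2\beta_k\prod_{j\in e_k\setminus\{j_k\}}\bar\chi_j\ne0$, where $\bar\chi_j=\pm1$ for variables already cut at $1/2$. The later terms contribute nothing, since each contains an uncut balanced sign. Finally, while $f$ depends on some $j\in A$ within a box, cut $j$ at $1/2$. The child means differ by a nonzero polynomial in the remaining $\bar\chi_i$, so these nodes are informed too. The plan has depth at most $2s$. Outside slabs of total probability $s\xi$, $f$ is constant on its leaves.

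Let $V=\Var(Y)$, fix $\eta>0$, and put
\[
h=(1+\eta)\sqrt V\sum_{v\text{ blind}}\psi_v,\qquad\tau=h(X)(Y-EY)/V.
\]
The $\psi_v$ are orthonormal, so $E\tau^2=(1+\eta)^2(s-K)$. The tilt preserves the law of $X_A$ and changes $E(Y\mid X_A)$ to $EY+ah$. The blind cuts use distinct independent variables, so at a blind node
\[
H_v(j_v,t)=(1+\eta)\sqrt V\,\langle\psi_v,\psi_{B_v,j_v,t}\rangle,\qquad V_{B_v}=V.
\]
Thus (S2) holds. Condition (S1) holds because each informed node has a single maximizer.

By A4, the candidate sets are suitable with probability bounded away from zero. Choose $\eta$ so small that $E\tau^2/(1-\rho)<\kappa(f)/(1-\rho)+\delta/2$. By Lemmas~\ref{transfer} and~\ref{steer}, with probability tending to one some tree follows the plan, and it has $\cE(T)\le C\xi$. Since $\xi$ is arbitrary, $\min_b\cE(T_b)\to_p0$. Theorem~\ref{t1} completes the proof.
\end{proof}

\end{document}
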